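Claude

*Autonomous unpublished manuscript*

Statistics/Probability Theory

# Minimax estimation of the average conditional mode for the left truncated model

**Abstract**

Let $\Theta(x)$ be the conditional mode of a randomly left-truncated response given a $d$-dimensional covariate $X$. We ask how well a population average $\mathbb E[w(X)\Theta(X)]$ can be estimated, for a bounded weight $w$ supported on a cube. We assume that the joint density has known Hölder smoothness $s>2$, that the mode is non-degenerate, and that the unknown truncation law satisfies overlap conditions of Woodroofe's type. The minimax rate is then the largest of

$$n^{-\frac{s-1}{2s+1}},\qquad n^{-\frac{4s-6}{4s+d+2}},\qquad \Big(\frac{\log n}{n}\Big)^{\frac{(s-1)^2}{2s+d+1}}(\log n)^{-(s-1)},$$

except for seven pairs $(s,d)$, at which our bounds differ by a factor $\log^3n$. When the first exponent is strictly the smallest, we also prove asymptotic normality.

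**Résumé**

**Estimation minimax du mode conditionnel moyen pour un modèle tronqué à gauche.** Nous déterminons la vitesse minimax pour une moyenne pondérée du mode conditionnel, lorsque la densité est höldérienne d'ordre $s>2$, que le mode est non dégénéré et que la troncature vérifie des conditions de type Woodroofe. Trois régimes apparaissent. Pour sept couples $(s,d)$, nos bornes diffèrent d'un facteur logarithmique.

## Version française abrégée

On observe $n$ copies de $(X,Y,T)$ conditionné par $Y\ge T$, où $T$ est indépendante de $(X,Y)$. Nous étudions $\mu=\int w\,\Theta\,dL$, où $\Theta$ est le mode conditionnel et $L$ la loi de $X$ avant troncature. Sous les hypothèses (A) de la Section 2, le Théorème 2.1 montre que le risque minimax est de l'ordre de la suite (9), à un facteur $\log^3 n$ près dans les cas (10). Connaître la loi de $T$ n'améliore pas la borne inférieure. Le Théorème 2.3 fournit un intervalle de confiance asymptotique lorsque $d$ est inférieur à une dimension critique explicite.

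## 1. Introduction

Let $Z=(X,Y)\in\mathbb R^d\times\mathbb R$ have density $f$. Write $F$ for the distribution function (df) of $Y$, $L$ for that of $X$, and $\ell(x)=\int f(x,y)\,dy$. A variable $T$, independent of $Z$ and with df $G$, truncates $Y$ from the left. The data are $n$ independent triplets $(X_i,Y_i,T_i)$ drawn from the law $\mathbf P$ of $(X,Y,T)$ given $Y\ge T$. Thus $Z_i=(X_i,Y_i)$ has density $f(x,y)G(y)/\alpha$, where $\alpha=\mathbb P(Y\ge T)$. The endpoints of the two supports are denoted by $a_F,b_F$ and $a_G,b_G$.

Ould-Saïd and Tatachak [9] estimate $L$ and the conditional mode $\Theta(x)=\arg\max_y f(x,y)$ by inverse weighting. We consider the parameter that combines these two objects,

$$\mu=\int_\Xi w(x)\Theta(x)\,L(dx),\qquad \Xi=[0,1]^d. \tag{1}$$

Here $w$ is a given Borel function with $|w|\le1$, vanishing off $\Xi$ and not almost everywhere zero. Averages of the most likely response over a subpopulation, and contrasts between subpopulations, are built from such integrals. For the conditional mean, (1) would reduce to the linear functional $\mathbb E[w(X)Y]$. The mode has no such reduction. How much of the curse of dimensionality does averaging remove?

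Earlier work on the conditional mode deals with the curve itself (Chen et al. [4]; under truncation, [9] and Boudada and Leulmi [2]) or with a parametric model for it (Wang and Yao [14]). The closest results we know are those of Qiao [10] and Chen and Gao [3], on integrals over an unknown level set or upper level set from complete data. They reach the one-dimensional rate when the function is smooth enough. The graph of $\Theta$ lies in a level set of $u=\partial_yf$, so the same behaviour can be expected here. We find where it stops and what replaces it, for every $s>2$ and $d\ge1$. To our knowledge the answer is new even without truncation.

Our estimator expands the functional about a pilot, as in Birgé and Massart [1]. It keeps a hyperbolic set of resolutions, as in Robins et al. [11]. The degree of the expansion grows logarithmically, an idea due, together with moment-matching lower bounds, to Lepski, Nemirovski and Spokoiny [7]. Since $\mu$ has only finitely many derivatives as a functional of $f$, we smooth it first.

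Put

$$r=s-1,\quad D=2s+d+1,\quad h=(\log n/n)^{1/D},\quad \rho=(\log n/n)^{1/2},\quad Q=\Xi\times[-2,2].$$

The functions $K,\Lambda,\chi_0$, the constant $\eta$ and the bandwidth $\tau=2^{-J}h$ are specified in Section 2. On $\mathbb R^d$ or $\mathbb R^{d+1}$, let $K_b(z)=\prod_i b^{-1}K(z_i/b)$. Take disjoint subsamples $\mathcal S_1,\mathcal S_2,\mathcal S_3$ of size $m=\lfloor n/3\rfloor$.

From $\mathcal S_1$ compute $R_m(t)=m^{-1}\sum\mathbf 1_{(T_i\le t\le Y_i)}$ and the Lynden-Bell estimator [8], $G_m(y)=\prod_{T_i>y}\{1-1/(mR_m(T_i))\}$. The weights are (compare He and Yang [5])

$$\omega(y)=\frac{\alpha_m}{G_m(y)\vee\rho},\qquad \frac1{\alpha_m}=\frac1m\sum_{\mathcal S_1}\frac1{G_m(Y_i)\vee\rho}. \tag{2}$$

From $\mathcal S_2$ compute pilot estimators of the type used in [9]:

$$\hat f(z)=\frac1m\sum_{\mathcal S_2}\omega(Y_i)K_h(z-Z_i),\qquad \hat\ell(x)=\frac1m\sum_{\mathcal S_2}\big(\omega(Y_i)\wedge h^{-s}\big)K_h(x-X_i). \tag{3}$$

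Let $\hat u=\partial_y\hat f$, and let $\hat\Theta(x)$ be the smallest maximizer of $\hat f(x,\cdot)$ on $[-1,1]$. With $\chi(x,y)=\chi_0((y-\hat\Theta(x))/\eta)$ and $H(t)=\int_0^t\Lambda$, define

$$\Phi(v)(x)=\hat\Theta(x)+\int\chi(x,y)H\Big(\frac{v(x,y)}\tau\Big)dy,\qquad W_k=\frac{\chi\,H^{(k)}(\hat u/\tau)}{k!\,\tau^k}. \tag{4}$$

The function $\Phi(u)$ is a smooth substitute for $\Theta$, and the $W_k$ are the Taylor coefficients of $\Phi$ at $\hat u$.

Let $\tilde f=\omega Gf/\alpha$, $\tilde\ell=\int\tilde f\,dy$, $u_b=\partial_yK_b*\tilde f$ and $\ell_b=K_b*\tilde\ell$. Given $\mathcal S_1$, the averages of $\omega(Y_i)\partial_yK_b(z-Z_i)$ and $\omega(Y_i)K_b(x-X_i)$ over a block of $\mathcal S_3$ are unbiased for $u_b(z)$ and $\ell_b(x)$. With $b_j=2^{-j}h$, set

$$\delta_0=u_h-\hat u,\quad \zeta_0=\ell_h-\hat\ell,\quad \delta_j=u_{b_j}-u_{b_{j-1}},\quad \zeta_j=\ell_{b_j}-\ell_{b_{j-1}}\quad(1\le j\le J). \tag{5}$$

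Let $k_n=\lfloor\log n\rfloor$. For $\mathbf j\in\{0,\dots,J\}^p$, define

$$\begin{aligned}I(\mathbf j)&=\int_Q w\,\hat\ell\,W_p\,\delta_{j_1}\cdots\delta_{j_p}&&(1\le p\le k_n),\\ I'(\mathbf j)&=\int_Q w\,W_{p-1}\,\delta_{j_1}\cdots\delta_{j_{p-1}}\zeta_{j_p}&&(2\le p\le k_n+1).\end{aligned} \tag{6}$$

For each $p$, take $p$ disjoint blocks of size $\lfloor m/p\rfloor$ in $\mathcal S_3$. Estimating the factor with index $j_i$ from the $i$th block gives conditionally unbiased estimators $\hat I(\mathbf j)$ and $\hat I'(\mathbf j)$. Write $b_*=\min_ib_{j_i}$, and call $\mathbf j$ *retained* if $p=1$ or

$$\prod_{i=1}^p\big(n_p\,b_{j_i}^D\big)\ge b_*^d,\qquad\text{where } n_2=n\text{ and }n_p=n/\log n\text{ for }p\ge3. \tag{7}$$

Our estimator $\hat\mu_n$ is the projection onto $[-2,2]$ of

$$\tilde\mu_n=\frac1m\sum_{\mathcal S_3}\omega(Y_i)w(X_i)\Phi(\hat u)(X_i)+\sum_{\mathbf j\text{ retained}}\hat I(\mathbf j)+\sum_{\mathbf j\text{ retained}}\hat I'(\mathbf j). \tag{8}$$

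## 2. Main results

Fix $s>2$, $d\ge1$ and $M,\gamma>0$. The $C^s$ norm bounds the derivatives of order less than $s$, and the Hölder seminorm of exponent $s+1-\lceil s\rceil$ of the highest ones. We work under the following conditions.

**(A)**

- **(a)** $\|f\|_{C^s}\le M$ and $\|\ell\|_{C^s}\le M$.
- **(b)** For $x\in\Xi$, $|\Theta(x)|\le1$ and $f(x,\Theta(x))-f(x,y)\ge\gamma\min\{(y-\Theta(x))^2,1\}$ for all $y$.
- **(c)** $G$ is continuous, $G(-3)\ge\gamma$ and $1-F(b_G)\ge\gamma$.
- **(d)** $\int dF/G\le M$ and $\sup_x\int f(x,y)G(y)^{-1}dy\le M$.

**(B)**

- **(a)** $K$ is $C^\infty$ and supported in $[-1,1]$, with $\int K=1$ and $\int t^jK(t)\,dt=0$ for $1\le j<s$.
- **(b)** $\Lambda$ is real and even. Its Fourier transform is $C^\infty$, supported in $[-1,1]$ and equal to $1$ near $0$.
- **(c)** $\chi_0$ is $C^\infty$, even, supported in $[-2,2]$ and equal to $1$ on $[-1,1]$.
- **(d)** $\eta\in(0,1/2]$ is so small that **(A: a,b)** imply $\partial_yu\le-\gamma$ whenever $x\in\Xi$ and $|y-\Theta(x)|\le3\eta$.

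**(H)** $\tau=2^{-J}h$ for an integer $J\ge0$, $\tau^s\ge\rho$, and $\tau\ge Ah^r/\log n$. Here $A\ge1$ is a constant, large enough in terms of $s,d,M,\gamma$ and the choices in **(B)**.

**Remark 1.** Condition **(A: d)** is the integrability condition of Woodroofe [15], together with its version at fixed $x$. It allows $a_G=a_F$, and hence unbounded weights. No smoothness of $G$ is assumed, so the density of the observations need not be differentiable. A constant $\eta=\eta(s,M,\gamma)$ as in **(B: d)** exists because $\partial_yu\le-2\gamma$ at the mode and $s>2$. The estimator uses $s,M,\gamma$; we do not study adaptation.

Put

$$e_1=\frac{s-1}{2s+1},\qquad e_2=\frac{4s-6}{4s+d+2},\qquad e_3=\frac{(s-1)^2}{2s+d+1},$$

$$\varepsilon_n=\max\Big\{n^{-e_1},\ n^{-e_2},\ \Big(\frac{\log n}n\Big)^{e_3}(\log n)^{-(s-1)}\Big\}. \tag{9}$$

We call $(s,d)$ *exceptional* if $e_1=e_3\le e_2$, that is, if

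$$d=(s-2)(2s+1)\in\{1,\dots,7\}. \tag{10}$$

**Theorem 2.1.** *(i) Suppose that* **(B)** *holds and $(s,d)$ is not exceptional. Choose $J$ so that $A\varepsilon_n^{1/r}\le\tau<2A\varepsilon_n^{1/r}$. Then, uniformly over the pairs $(f,G)$ satisfying* **(A)**,

$$\{\mathbf E(\hat\mu_n-\mu)^2\}^{1/2}=O(\varepsilon_n).$$

*If $(s,d)$ is exceptional, the choice $h^r\le\tau<2h^r$ gives $O(\varepsilon_n\log^3n)$.*

*(ii) Let $G$ be any continuous df with $G(-3)>0$ and $b_G<\infty$. If $M$ is large enough and $\gamma$ is small enough, there is $c>0$ such that, for large $n$,*

$$\inf_{\check\mu}\ \sup_{f:\,(f,G)\text{ satisfies }\mathbf{(A)}}\mathbf P\{|\check\mu-\mu|\ge c\,\varepsilon_n\}\ge\frac18 .$$

*The infimum is over all estimators, including those that use $G$.*

Comparing the exponents gives the critical dimension

$$d^*(s)=(s-2)(2s+1)\min\{1,\,2/(s-1)\}.$$

**Corollary 2.2.** *Over the class* **(A)**, *with $M$ large and $\gamma$ small, the minimax rate is $n^{-(s-1)/(2s+1)}$ if $d<d^*(s)$. It is slower by a power of $n$ if $d>d^*(s)$. For $s=4$, the order of smoothness assumed in* [9], *the rate is*

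$$n^{-1/3}\ \ (d\le12),\qquad n^{-10/(d+18)}\ \ (13\le d\le72),\qquad (\log n/n)^{9/(d+9)}(\log n)^{-3}\ \ (d\ge73).$$

**Remark 2.** The first term in (9) is the rate for the mode of a univariate density (Tsybakov [12]). The second comes from the interaction between errors in the slope and errors in the curvature of $f$. The third comes from ripples of $f$ that are narrower than the uncertainty about $\Theta(x)$. Its form, a pilot error raised to the smoothness of the functional, recalls the results of Koltchinskii and Zhilova [6] for Gaussian shift models.

For inference, let $\hat\sigma^2$ be the empirical variance over $\mathcal S_3$ of $\psi(Z_i)$, where

$$\psi(z)=\omega(y)\int_Q(w\,\hat\ell\,W_1)(z')\,\partial_yK_\tau(z'-z)\,dz',\qquad z=(x,y). \tag{11}$$

**Theorem 2.3.** *Suppose that* **(A)** *and* **(B)** *hold, $d<d^*(s)$, and $\tau\asymp(n\log n)^{-1/(2s+1)}$. Then, for fixed $(f,G)$,*

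$$\sqrt m\,(\hat\mu_n-\mu)/\hat\sigma\xrightarrow{\mathcal D}\mathcal N(0,1).$$

*Moreover, $\tau^3\hat\sigma^2$ lies between two positive constants with probability tending to one.*

**Remark 3.** The resulting normal confidence interval has length of order $n^{-e_1}(\log n)^{3/(4s+2)}$. The error in the Lynden-Bell weights is common to all $x$, but it needs no correction.

## 3. Proofs

Throughout, $n$ is large. In Sections 3.1–3.3 we assume **(A)**, **(B)** and **(H)**. The positive constants $c,C$ there depend only on $s,d,M,\gamma$ and the choices in **(B)**. In particular, they do not depend on $A,\tau,k,p$. Note that $J\le C\log n$ and $\alpha\ge1-F(b_G)\ge\gamma$.

### 3.1. The weights and the pilot

**Lemma 3.1.** *There is an event $\mathcal E$, determined by $\mathcal S_1$ and $\mathcal S_2$, with $\mathbf P(\mathcal E^c)\le C/n$, on which the following hold.*

*(i) $c\le\omega\le C/G$ and $|\omega G/\alpha-1|\le C\rho/G$.*

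*(ii) On $Q$, for $0\le j\le J$ and $0\le a\le2$,*
$$|u_{b_j}-u|\le Cb_j^r,\qquad|\ell_{b_j}-\ell|+|\zeta_j|\le Cb_j^s,\qquad|\partial_y^a\delta_j|\le Cb_j^{r-a}.$$

*(iii) On $Q$, $|\hat\Theta-\Theta|\le Ch^{s/2}$, $|\nabla\hat u-\nabla u|\le Ch^{r-1}$, and $|\partial_y^a\hat u|\le Ch^{1-a}$ for $a=1,2,3$.*

*Proof.* (i) Let $G^*$ be the df of $T_i$ and $G_m^*$ its empirical version. Put $R=G(1-F)/\alpha$. Then $dG^*=(1-F)\,dG/\alpha$, so $-\log G(y)=\int_{(y,b_G]}dG^*/R$. Also $R\ge\gamma G$ on $(-\infty,b_G]$.

By the Dvoretzky–Kiefer–Wolfowitz inequality, $\|G_m^*-G^*\|_\infty$ and $\|R_m-R\|_\infty$ are at most $C_0\rho$, outside an event of probability $C/n$. Take $y<b_G$ with $G(y)\ge2C_0\rho/\gamma$. On $[y,b_G]$ we have $R_m\ge R/2$, and both the supremum and the variation of $1/R$ are at most $C/G(y)$. Integration by parts gives

$$\int_{(y,b_G]}\frac{dG_m^*}{G^2}\le\frac C{G(y)},\qquad\Big|\int_{(y,b_G]}\frac{d(G_m^*-G^*)}R\Big|\le\frac{C\rho}{G(y)}.$$

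Expanding the logarithm of the product that defines $G_m$, we also get

$$\Big|\log G_m(y)+\int_{(y,b_G]}\frac{dG_m^*}R\Big|\le C\Big(\rho+\frac1m\Big)\int_{(y,b_G]}\frac{dG_m^*}{G^2}.$$

Hence $|\log(G_m/G)(y)|\le C\rho/G(y)$, and so $|G_m(y)-G(y)|\le C\rho$. By monotonicity, the last bound extends to all $y$.

With $\bar G=G\vee\rho$, it follows that $\bar G\le C(G_m\vee\rho)$ and $|(G_m\vee\rho)^{-1}-\bar G^{-1}|\le C\rho\bar G^{-2}$. By **(A: d)**,

$$\mathbf E\bar G(Y)^{-2}\le C,\qquad|\mathbf E\bar G(Y)^{-1}-\alpha^{-1}|\le C\rho.$$

Since $\bar G\ge\rho$, Bernstein's inequality gives the same two bounds for the empirical means, outside an event of probability $C/n$. Thus $|\alpha_m^{-1}-\alpha^{-1}|\le C\rho$, and (i) follows.

(ii), (iii) By (i) and **(A: c,d)**,

$$\omega\le C\ \text{ and }\ |\tilde f-f|\le C\rho\ \text{ for }y\ge-3,\qquad|\tilde\ell-\ell|\le C\rho,\qquad\sup_x\int\omega^2Gf\,dy\le C. \tag{12}$$

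For $\tau\le b\le h$, replacing $\tilde f$ by $f$ changes a derivative of order $a$ of $K_b*\tilde f$ on $Q$ by at most $C\rho b^{-a}\le Cb^{s-a}$. The same holds for $\tilde\ell$. The usual Taylor bounds for a kernel satisfying **(B: a)** now give (ii), apart from the bounds on $\delta_0$ and $\zeta_0$. For $\partial_y^a\delta_j$ we use that $\partial_y^a(K_b-K_{2b})$ annihilates polynomials of degree less than $s$. We also obtain the derivative bounds in (iii), with $u_h$ in place of $\hat u$.

Condition on $\mathcal S_1$. A derivative of order $a\le4$ of a summand of $\hat f$ is bounded on $Q$ by $Ch^{-d-1-a}$ and has variance at most $Ch^{-d-1-2a}$. For $\hat\ell$, the corresponding bounds are $Ch^{-s-d}$ and $Ch^{-d}$. By (12), clipping the weights changes the mean of $\hat\ell$ by at most $Ch^s$.

All Lipschitz constants are polynomial in $n$. Bernstein's inequality on a grid of polynomial size therefore gives, outside an event of probability $C/n$,

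$$\sup_Q|\partial^a(\hat f-K_h*\tilde f)|\le Ch^{s-a}\quad(a\le4),\qquad\sup_\Xi|\hat\ell-\ell_h|\le Ch^s,$$

where $\partial^a$ is any partial derivative of order $a$. The remaining claims follow. For $\hat\Theta$, use $|\hat f-f|\le Ch^s$ and **(A: b)**. ∎

Until the end of Section 3.3 we condition on $\mathcal S_1,\mathcal S_2$ and work on $\mathcal E$. We write $\|\cdot\|$ for the conditional $L^2$ norm. On the support of $\chi$ we have $\partial_yu\le-\gamma$ and $\partial_y\hat u\le-\gamma/2$.

By **(B: b)**, $\int\Lambda=1$ and all other moments of $\Lambda$ vanish. Fourier inversion gives, for $k\ge1$,

$$|H^{(k)}(t)|\le C\min\{1,\ k^2(1+|t|)^{-2}\}. \tag{13}$$

### 3.2. The expansion

**Lemma 3.2.** *With the sums taken over all the indices in* (6),

$$\Big|\mu-\int_\Xi w\,\tilde\ell\,\Phi(\hat u)-\sum I(\mathbf j)-\sum I'(\mathbf j)\Big|\le C\tau^r.$$

*Proof.* Fix $x\in\Xi$ and let $\vartheta(a)=\hat\Theta+\frac12\int\chi\,\mathrm{sign}(u-a)\,dy$. This function is bounded, and

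$$\Phi(u)=\int\Lambda(t)\vartheta(\tau t)\,dt.$$

For $|a|\le\gamma\eta/2$, the symmetry of $\chi$ shows that $\vartheta(a)$ is the solution near $\Theta(x)$ of $u(x,y)=a$. This inverse function has bounded $C^r$ norm, since $r>1$ and $\partial_yu\le-\gamma$. So, for all real $a$, $\vartheta(a)$ is within $C|a|^r$ of a polynomial with constant term $\Theta(x)$. Therefore $|\Phi(u)-\Theta|\le C\tau^r$.

Next, $|u_\tau-u|\le C\tau^r$ and (13) give

$$|H(u_\tau/\tau)-H(u/\tau)|\le C\tau^{r-1}(1+|u|/\tau)^{-2}.$$

Since $|u|\ge\gamma|y-\Theta(x)|$ on the support of $\chi$, we get $|\Phi(u_\tau)-\Phi(u)|\le C\tau^r$. Hence $\mu=\int w\,\ell_\tau\Phi(u_\tau)+O(\tau^r)$.

Expand $H(u_\tau/\tau)$ about $\hat u/\tau$ to order $k_n$. By (13) and **(H)**, the remainder is at most

$$C\frac{(Ch^r/\tau)^{k_n+1}}{(k_n+1)!}\le C(C/A)^{k_n+1}\le C/n$$

for large $A$. Now insert $u_\tau-\hat u=\sum\delta_j$ and $\ell_\tau=\hat\ell+\sum\zeta_j$. In the term of order zero, use $|\ell_\tau-\tilde\ell|\le C\tau^s$. ∎

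Put $B_1(b)=1$, $B_2(b)=b^{-1}$, and $B_p(b)=b^{-2}\tau^{3-p}$ for $p\ge3$.

**Lemma 3.3.** *The following bounds hold for $I$, and also for $I'$:*

$$|I(\mathbf j)|\le\frac{C^p}{p!}B_p(b_*)\prod_ib_{j_i}^r, \tag{14}$$

$$\|\hat I(\mathbf j)-I(\mathbf j)\|\le\frac{C^p}{p!}B_p(b_*)\sum_{\emptyset\ne\mathcal A\subset\{1,\dots,p\}}\Big(\min_{i\in\mathcal A}b_{j_i}\Big)^{d/2}\prod_{i\in\mathcal A}\Big(\frac p{nb_{j_i}^{d+3}}\Big)^{1/2}\prod_{i\notin\mathcal A}b_{j_i}^r. \tag{15}$$

*Proof.* Let $q=\min(k-1,2)$ and $\mathcal L\varphi=-\partial_y(\varphi/\partial_y\hat u)$. Integrating by parts $q$ times, we obtain for smooth $\varphi$

$$\int W_k\varphi\,dy=\frac{\tau^{q-k}}{k!}\int H^{(k-q)}(\hat u/\tau)\,\mathcal L^q(\chi\varphi)\,dy=\sum_{a=0}^q\int W_{k,a}\,\partial_y^a\varphi\,dy,$$

where the functions $W_{k,a}$ do not depend on $\varphi$. On the support of $\chi$, Lemma 3.1 gives $|\partial_y^a(1/\partial_y\hat u)|\le Ch^{-a}$ for $a\le2$. As $k-q\ge1$, (13) and the substitution $t=\hat u/\tau$ yield

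$$\sup_x\int|W_{k,a}|\,dy\le\frac{Ck^2}{k!}\tau^{q+1-k}h^{a-q}\le\frac{Ck^2}{k!}B_k(b_*)\,b_*^a. \tag{16}$$

Take for $\varphi$ the product of the $p$ increments in (6). Leibniz's rule gives at most $3p^2$ terms, and each derivative costs at most a factor $b_*^{-1}$. This proves (14) for $I$. The same argument applies to $I'$, because $B_{p-1}\le B_p$ and $\zeta_j$ obeys the bounds stated for $\delta_j$.

Let $\Delta_i$ be the estimation error of the $i$th factor, and put $b=b_{j_i}$. We claim that, for $z,z'\in Q$ and $a\le2$,

$$\big|\mathbf E\,\partial_y^a\Delta_i(z)\,\partial_y^a\Delta_i(z')\big|\le\frac{Cp}{nb^{d+3+2a}}\big(\mathbf 1_{(|x-x'|_\infty\le4b)}+b^d\big). \tag{17}$$

Indeed, by (12), a differentiated summand has first absolute moment at most $Cb^{-1-a}$ and second moment at most $Cb^{-d-3-2a}$. Its values at $z$ and $z'$ have product zero when $|x-x'|_\infty>4b$. These facts also hold for a factor $\zeta_j$.

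Expand $\hat I-I$ according to the set $\mathcal A$ of positions occupied by the errors $\Delta_i$. Integrate by parts and apply Leibniz's rule as before. The $\Delta_i$ are independent, so the second moment of each resulting integral contains the product over $\mathcal A$ of the covariances (17).

Keep the bracket in (17) for the smallest bandwidth in $\mathcal A$; its integral over $(x,x')$ is at most $C(\min_{\mathcal A}b_{j_i})^d$. Bound the other brackets by $2$. Then (16) and Minkowski's inequality give (15). ∎

### 3.3. Proof of Theorem 2.1(i)

The terms with $p=1$ telescope:

$$\Sigma_n:=\sum_{j=0}^J\big(\hat I(j)-I(j)\big)=\frac1m\sum_{\mathcal S_3}\big(\psi(Z_i)-\mathbf E\psi\big).$$

Since $|W_1|\le C/\tau$ and $\int_Q|W_1|\le C$, we have

$$|\psi|\le C\tau^{-2},\qquad\mathbf E|\psi|\le C\tau^{-1},\qquad\|\Sigma_n\|\le C(n\tau^3)^{-1/2}. \tag{18}$$

Set

$$\kappa=\frac dD,\qquad\lambda=\frac{h^r}\tau\le\frac{\log n}A,\qquad\nu=\frac h{\tau^{1-\kappa}}=\Big(\frac{\log n}{n\tau^{2s+1}}\Big)^{1/D}.$$

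We have $De_2=(4r-2)/(2-\kappa)$ and

$$(3r-2+r\kappa)(2-\kappa)-(4r-2)=(1-\kappa)(2r-2+r\kappa)>0.$$

We can therefore fix $r'\in(0,r)$ such that

$$3r-2+r'\kappa>De_2. \tag{19}$$

We shall prove that

$$\|\tilde\mu_n-\mu-\Sigma_n\|\le C\Big\{\tau^r+n^{-e_2}+(\log n)^2\,\tau^r\lambda\exp(C\lambda)\big(\nu^{r'}+\nu^{D/2}\big)\Big\}. \tag{20}$$

The first term of (8) has mean $\int w\tilde\ell\Phi(\hat u)$ and standard deviation at most $Cn^{-1/2}\le C\tau^r$. By Lemma 3.2, it remains to sum (15) over the retained indices with $p\ge2$, and (14) over the others.

*Terms with $p=2$.* Let $b\le b'$ be the two bandwidths. Each singleton $\mathcal A$ in (15) contributes at most $C\lambda(n\tau^3)^{-1/2}\le C\tau^r\lambda\nu^{D/2}$. There are at most $C\log^2n$ such terms.

Up to constants, the bound (14) and the contribution of $\mathcal A=\{1,2\}$ are, respectively,

$$U=b^{-1}(bb')^r,\qquad V=n^{-1}b^{d/2-1}(bb')^{-(d+3)/2}.$$

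Rule (7) retains the pair exactly when $V\le U$, so we must sum $\min(U,V)$. With $t=V/U=n^{-1}b^{d/2}(bb')^{-D/2}$,

$$\min(U,V)=n^{-2r/D}b^{r\kappa-1}\min\{t^{-2r/D},\,t^{1-2r/D}\}.$$

For fixed $b$, the values of $t$ form a geometric progression, and $0<2r/D<1$. Summing either this expression or $V$ over $b'\ge b$, we get

$$\sum_{b'\ge b}\min(U,V)\le C\min\{n^{-2r/D}b^{r\kappa-1},\ n^{-1}b^{-4-d/2}\}.$$

Both expressions equal $n^{-e_2}$ at $b=\beta:=n^{-2/(2D-d)}$. The sum over $b\ge\beta$ is thus at most $Cn^{-e_2}$. If $r\kappa>1$, so is the sum over $b<\beta$. If $r\kappa\le1$, the latter is at most

$$C(\log n)\,h^{2r}\tau^{r\kappa-1}=C(\log n)\,\tau^r\lambda\nu^r.$$

Since $r'<r<D/2$, all these contributions are covered by (20).

*Terms with $p\ge3$.* Write $|\mathbf j|=\sum j_i$ and $j^*=\max j_i$. As $p\le2\log n$, we have $p/(nb_j^{d+3})\le2b_j^{2r}2^{Dj}$. The quantity $D\sum_{\mathcal A}j_i-d\max_{\mathcal A}j_i$ is nondecreasing in $\mathcal A$. Hence the right side of (15) is at most $C^pt$ times that of (14), where now

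$$t=\big(2^{D|\mathbf j|}b_*^d\big)^{1/2}.$$

Rule (7) retains $\mathbf j$ exactly when $t\le1$. Since $\min(1,t)\le t^{2r'/D}$, the index $\mathbf j$ contributes in either case at most

$$\frac{C^p}{p!}\lambda^{p-3}\,2^{-(r-r')(|\mathbf j|-j^*)}\,\Psi(b_*),\qquad\Psi(b)=b^r\Big(\frac{h^r}b\Big)^2\Big(\frac h{b^{1-\kappa}}\Big)^{r'}.$$

The function $\Psi$ is a multiple of a power of $b$, so $\Psi(b_*)\le\Psi(\tau)+\Psi(h)$. Moreover,

$$\sum_{\mathbf j}2^{-(r-r')(|\mathbf j|-j^*)}\le p(J+1)C^{p-1}.$$

The sum over all $p\ge3$ is therefore at most

$$C(\log n)\exp(C\lambda)\big\{\tau^r\lambda^2\nu^{r'}+h^{3r-2+r'\kappa}\big\}.$$

Because $\exp(C\lambda)\le n^{C/A}$, (19) makes the second part at most $Cn^{-e_2}$ for large $A$. In the first part, one factor $\lambda$ is absorbed by the exponential. This proves (20).

*Choice of $\tau$.* Let $e_*=\min(e_1,e_2,e_3)$. Since $r/D<e_*\le e_1$, the choice $\tau\asymp A\varepsilon_n^{1/r}$ in the theorem satisfies **(H)**. It gives $\tau^r+(n\tau^3)^{-1/2}=O(\varepsilon_n)$, and

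$$\lambda=n^{-(e_3-e_*)/r+o(1)},\qquad\nu^D=n^{-(1-e_*/e_1)+o(1)}.$$

Both $\lambda$ and $\nu^D$ are at most $\log n$. Outside (10), one of them is $O(n^{-c})$, with $c$ independent of $A$. For large $A$, the last term of (20) is then $o(\tau^r)$.

In case (10) we have $r(1-\kappa)=1$. The choice $h^r\le\tau<2h^r$ satisfies **(H)** and gives $\lambda\le1$, $\nu\le1$ and $\tau^r\le Cn^{-e_1}\log n$. So (18) and (20) give the bound $O(\varepsilon_n\log^3n)$.

Finally, $|\mu|\le1$. Hence the projection does not increase the error, and $\mathcal E^c$ adds at most $C/n$ to the mean squared error. ∎

### 3.4. Proof of Theorem 2.1(ii)

We use the method of two priors (Tsybakov [13], Section 2.7.4) in the following form. Suppose that

$$\pi_0(\mu\le a)+\pi_1(\mu\ge a+2\Delta)\ge3/2,$$

and that the two mixture laws of the data are within $1/4$ in total variation. Then every estimator errs by at least $\Delta$ with probability at least $1/8$, for some parameter. Indeed, the two error probabilities of the test $\check\mu\ge a+\Delta$ add up to at least $3/4$.

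Choose compactly supported $C^\infty$ densities $\ell_0$ and $g_0$ as follows. The density $\ell_0$ equals a constant $c_0>0$ on $\Xi$. The density $g_0$ is supported in $[-3,\infty)$ and charges $(b_G\vee1,\infty)$. It satisfies $g_0(y)=g_0(0)-c_1y^2/2>0$ on $[-1,1]$, with $c_1>0$, and $g_0\le g_0(1)$ elsewhere. We use densities

$$f=\ell_0(x)\{g_0(y)+c_1P(x,y)\}.$$

Each perturbation $P$ below is supported in $|y|\le1/2$ and has $\int P\,dy=0$. Its $C^s$ norm is bounded by a fixed constant, and its $C^2$ norm tends to zero. Hence $\ell=\ell_0$, and **(A)** holds for $M$ large and $\gamma$ small. For $x\in\Xi$, the mode is the unique solution of $y=\partial_yP(x,y)$. For $P=0$ we have $\mu=0$.

The density of one observation with respect to $dx\,dy\,G(dt)$ is $f\mathbf 1_{(t\le y)}/\alpha$. Likelihood ratios therefore do not involve $T_i$. For $\iota\in\{0,1\}$, fix $\varphi_\iota\in C_c^\infty(\mathbb R)$ with $\int\varphi_\iota=0$ and $\varphi_\iota'(y)=1+\iota y$ on $[-1,1]$.

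*First term.* Take a smooth $\phi_0$ supported in $\Xi$, with $\|\phi_0\|_{C^s}\le1$ and $\int w\phi_0>0$. Let $P=b^s\phi_0(x)\varphi_0(y/b)$. Then $\Theta=b^r\phi_0$ and $\mu\asymp b^r$. The $\chi^2$ distance of one observation from the case $P=0$ is at most $Cb^{2s+1}$. Taking $b=cn^{-1/(2s+1)}$ with small $c$ gives the lower bound $cn^{-e_1}$.

*Cells.* Fix a cube $\Xi'\subset\Xi$ with $\bar w=\int_{\Xi'}w\ne0$. Changing the sign of $w$ if needed, assume $\bar w>0$. Tile $\Xi'$ by cells of side $b$, indexed by $l$. The values of $b$ below are rounded by a factor $1+o(1)$ to allow this.

Fix $\phi\in C_c^\infty((0,1)^d)$ with $\int\phi=0$, $|\phi|\le1$, and $|\phi|=1$ on a set of measure at least $3/4$. For a function $\Omega$ on the unit cube, let $\Omega_l$ be its rescaled copy on cell $l$. The cell averages of $w$ converge to $w$ in $L^1$. Hence, uniformly over $|\Omega|\le2$,

$$\sum_l\int w\,\Omega_l=\bar w\int\Omega+o(1). \tag{21}$$

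Consider

$$P_\xi=P_0(y)+b^s\sum_l\xi_l\,\phi_l(x)\,\varphi_\iota(y/b),\qquad|\xi_l|\le1,$$

and put $v(x)=b^r\sum_l\xi_l\phi_l(x)$. Since $\int\phi=0$, neither $\alpha$ nor the probability $p_l$ that $X_i$ falls in cell $l$ depends on $\xi$. Relative to $\xi=0$, one observation has likelihood ratio $1+\sum_l\xi_l\theta_l$. The functions $\theta_l$ are centred and supported on the respective cells, and $v_l:=\mathbf E_0\theta_l^2\le Cb^D$.

*Second term.* Take $P_0=0$, $\iota=1$ and independent symmetric signs $\xi_l$. With $\xi'$ an independent copy of $\xi$, the $\chi^2$ distance of the mixture from the case $\xi=0$ is

$$E\Big(1+\sum_l\xi_l\xi_l'v_l\Big)^n-1\le\prod_l\cosh(nv_l)-1\le\exp(Cn^2b^{2D-d})-1.$$

This is as small as we wish for $b=c\beta$ with small $c$. The mode is

$$\Theta=\frac v{1-v/b}=v+\frac{v^2}b+O(b^{3r-2}).$$

By symmetry, $\int wv\ge0$ with probability at least $1/2$. On that event, (21) gives $\mu\ge cb^{2r-1}$. Comparison with $P=0$ gives the lower bound $cn^{-e_2}$.

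*Third term.* We may assume $d>(r-1)(2r+3)$, since otherwise the third term of (9) is at most the first. Take $b\sim h$, $\iota=0$ and $k=\lceil C_1\log n\rceil$, and set

$$\tau_0=\frac{b^r}{\pi k},\qquad P_0(y)=\tau_0^s\sin(y/\tau_0)\chi_0(4y).$$

Let $\xi_l=N_l/k$, where the $N_l$ are independent $\mathrm{Bin}(k,1/2)$ variables, conditioned to be even under $\pi_1$ and odd under $\pi_0$. The $k$th finite difference of a polynomial of degree less than $k$ vanishes. The two laws of $\xi_l$ therefore have the same moments of all orders less than $k$.

The mode satisfies $\Theta=v+\tau_0^r\cos(\Theta/\tau_0)$. On cell $l$, this gives

$$\Theta=v+\tau_0^r\cos(\pi N_l\phi_l)+O(\tau_0^{2r-1}).$$

Outside $\Xi'$, the mode does not depend on $\xi$. The term $v$ has the same mean under both priors. The difference of the two means of $\cos(\pi N_l\phi)$ equals $2$ where $|\phi|=1$, and is at least $-2$ elsewhere. Its integral is thus at least $1$. By (21), the prior means of $\mu$ differ by at least $(c_0\bar w+o(1))\tau_0^r$.

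Under either prior, the cells contribute independent terms of size $O(b^{r+d})$ to $\mu$. So $\mu$ has standard deviation $O(b^{r+d/2})$. This is $o(\tau_0^r)$, because $d>2r(r-1)$.

It remains to compare the mixtures. Condition on the cell membership of each observation; its law does not depend on $\xi$. The cells are then independent under both mixtures, and the observations outside $\Xi'$ have a common law. If cell $l$ contains $m_l$ observations, the squared $L^2(\mathbf P_0)$ distance between its two mixture likelihood ratios is

$$\sum_i\binom{m_l}i\Big(\frac{v_l}{p_l}\Big)^i\big(E_{\pi_1}\xi_l^i-E_{\pi_0}\xi_l^i\big)^2\le\sum_{i\ge k}\binom{m_l}i\Big(\frac{v_l}{p_l}\Big)^i.$$

Now $\mathbf E\binom{m_l}i\le(np_l)^i/i!$ and $nv_l\le C\log n$. The expectation of the last sum is therefore at most

$$\sum_{i\ge k}\frac{(C\log n)^i}{i!}\le n^{3C-C_1}.$$

There are at most $n$ cells, so the total variation distance is at most $n^{1+(3C-C_1)/2}$. This tends to zero for large $C_1$. We obtain the lower bound $c\tau_0^r\asymp(h^r/\log n)^r$, which is the third term of (9). ∎

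### 3.5. Proof of Theorem 2.3

The condition $d<d^*(s)$ means that $e_1<\min(e_2,e_3)$. Then **(H)** holds, $\lambda=O(n^{-c})$, $\nu$ is bounded by a power of $\log n$, and $n\tau^{2s+1}\to0$. By (20),

$$\tilde\mu_n-\mu=\Sigma_n+o_{\mathbf P}\big((n\tau^3)^{-1/2}\big).$$

In particular, $\hat\mu_n=\tilde\mu_n$ with probability tending to one.

Fix any sequence of realizations of $(\mathcal S_1,\mathcal S_2)$ in $\mathcal E$. We first bound $\mathbf E\psi^2$ from below. Let $x$ be a Lebesgue point of $w$ in the interior of $\Xi$, and let $t\in\mathbb R$. For large $n$, the equation $\hat u(x,y)=\tau t$ has a unique solution $y_n$ with $|y_n-\Theta(x)|\le\eta$, and $y_n\to\Theta(x)$.

Substitute $z'=(x,y_n)+\tau z$ in (11). Lemma 3.1 and the continuity of $\Theta$ give

$$\frac{\tau^2\psi(x,y_n)}{\omega(y_n)}\longrightarrow w(x)\ell(x)\Gamma_x(t),\qquad\Gamma_x(t)=\int\Lambda\big(t+\nabla u(x,\Theta(x))\cdot z\big)\,\partial_yK_1(z)\,dz.$$

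The function $\Gamma_x$ is not identically zero, because $\int t\,\Gamma_x(t)\,dt=\partial_yu(x,\Theta(x))\ne0$.

By **(A: b)**, $f(x,\Theta(x))\ge\gamma$, and so $\ell(x)>0$. Near the mode we also have $G\ge\gamma$, $\omega\ge c$ and $|dy/dt|\ge c\tau$. Fatou's lemma yields

$$\liminf_n\tau^3\,\mathbf E\psi^2\ge c\int_\Xi\int w^2(x)\,\ell^2(x)\,\Gamma_x^2(t)\,dt\,dx>0.$$

Together with (18), this shows that $\operatorname{Var}\psi\asymp\tau^{-3}$ and

$$\frac{\sup\psi^2}{m\operatorname{Var}\psi}=O\Big(\frac1{n\tau}\Big)\to0.$$

Lindeberg's theorem therefore applies to $\Sigma_n$, and Chebyshev's inequality gives $\hat\sigma^2/\operatorname{Var}\psi\to1$ in probability. The sequence of realizations was arbitrary and $\mathbf P(\mathcal E)\to1$, so both conclusions hold unconditionally. ∎
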